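# The Price of a Deadbeat Start for Off-Policy Q-Learning on Gaussian Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-policy Q-learning algorithm of Lopez, Alsalti and Müller solves the LQR problem from a deadbeat initial gain, and its operation count treats the number of iterations as a constant. We examine this assumption for systems with $n$ states, a fixed number $m$ of inputs and independent $\mathcal N(0,s^2)$ entries, using identity weights and noise-free data. Let $s^2=\sigma^2/n$ with $\sigma\ge1$ fixed, and fix $\varepsilon<m^{-2}$. With high probability, every deadbeat start needs $\Omega(\log n)$ iterations to come within a factor $1+\varepsilon$ of the optimal cost from all initial states. When $m$ divides $n$, we also analyze the minimum-time deadbeat gain. Its law is exactly matrix Cauchy. In probability, its worst-case cost ratio is at most polynomial in $n$ for every $s$, and has exact order $n$ for fixed $\sigma<1$. For fixed $s$, this ratio and the number of iterations to a given accuracy are bounded in probability, uniformly in $n$.

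## I. Introduction

Policy iteration is attractive for data-based control because few iterations are usually needed. In [1], Lopez, Alsalti and Müller implement it for the linear quadratic regulator (LQR) from one batch of data, starting from a data-based deadbeat gain. On the grounds of quadratic convergence, [1, Section VII] counts the number of iterations as a constant. The simulations agree: ten iterations suffice for random systems with entries in $[-1,1]$, two inputs and up to fifty states.

Quadratic convergence [2] does not say how long the initial phase lasts. Global linear rates are available [3], [4], but their constants depend on the system, and they give no lower bounds. The cost of deadbeat control relative to the optimum was determined in [5] for a worst-case class of fully actuated systems. With few inputs, pole placement can be very ill-conditioned [6]. We are not aware of an average-case analysis of either the deadbeat gain or the iteration started from it.

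We provide such an analysis for Gaussian systems with entry variance $s^2$, identity weights and fixed $m$. First, for $1/n\le s^2\le1$, we show that every deadbeat start needs at least a constant multiple of $\log(1/s^2)$ iterations, up to an error of order $\sqrt{\log n}$, to reach a small fixed relative accuracy. Thus, for the usual normalization $s^2=\sigma^2/n$ with $\sigma\ge1$, no choice of deadbeat design makes the iteration count dimension-free.

The other results concern the minimum-time deadbeat gain and assume that $m$ divides $n$. Second, we find the exact law of this gain and show that, for $\sigma<1$, its worst-case cost ratio has order $n$. Third, we bound that ratio polynomially for every $s$. Finally, for fixed $s$, we prove that the ratio and the iteration count are bounded in probability. This is the Gaussian counterpart of the experiments in [1]. The behavior seen there persists in all dimensions for this model, but it depends on the scaling of the entries.

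The lower bound combines two effects. Successive iterates differ by a positive-real factor, as in Wilson's method for spectral factorization [7], and this limits the progress of one step. On the other hand, the optimal closed-loop polynomial of a real Gaussian system is unusually small near the point $1$. For square random matrices, related real-axis effects appear in [8], [9]. We prove the version needed here using Householder reduction, as in [10], and a row-by-row martingale, as in [11].

Section II fixes the model, and Section III collects basic lemmas. Section IV proves the lower bound. Section V studies the deadbeat gain, Section VI gives the remaining upper bounds, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the conjugate transpose by $M^{\mathsf H}$. Constants $C,c>0$ may change from line to line. They may depend on $m$ and on parameters declared fixed, but never on $n$. We write $X=O_P(a)$ if for each $p>0$ there is a $C$ with $\mathbb P(|X|>Ca)\le p$ for all $n$.

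### B. The Q-learning iteration

Consider $x^+=Ax+Bu$ with stage cost $\|z\|^2$, where $z=(x,u)$. Let $S=[A\ \ B]$, $E=[I\ \ 0]$ and $A_K=A-BK$. A stabilizing gain $K$ has cost $V^K(x)=x^\top P^Kx$ and Q-function matrix $\Theta^K=I+S^\top P^KS$. Its improvement is
$$K^+=(\Theta^K_{uu})^{-1}\Theta^K_{ux}.$$
On noise-free data, Algorithm 1 of [1], implemented through its matrix equation, computes $K^{i+1}=(K^i)^+$. The gains are stabilizing, and their costs decrease to the cost $V^*$ of the optimal gain $K^*$ [1], [2]. We measure accuracy by relative cost and define
$$\rho(K)=\max_{x\ne0}\frac{V^K(x)}{V^*(x)},\qquad I_\varepsilon(K^0)=\min\{i:\rho(K^i)\le1+\varepsilon\}.$$

A gain is *deadbeat* if $A_K$ is nilpotent. If $n=\nu m$ and $[B\ AB\ \cdots\ A^{\nu-1}B]$ is invertible, exactly one gain satisfies $A_K^\nu=0$. We denote this minimum-time gain by $K_{db}$. It results from cancelling the nontrivial rows of the canonical form used in [1, Algorithm 2].

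### C. Gaussian systems

Throughout, $n\ge\max(m,2)$, the entries of $S$ are independent $\mathcal N(0,s^2)$, and $\tau=s^{-2}$. The controllability conditions above hold almost surely.

Orthogonal changes of state coordinates preserve $\rho$ and $I_\varepsilon$. Starting from the input, rotate one Gaussian column, or block column, at a time onto the coordinate axes. Each rotation depends only on that column, so the remaining entries stay independent Gaussians. This gives two standard forms, in which all listed variables are independent.

*Scalar form.* Index the states by $0,\dots,n-1$, the first input by $n$, and the other inputs by $1-m,\dots,-1$. Row $k$ of $S/s$ is
$$(g_k^\top,\ \chi_{k+1},\ 0,\dots,0),\tag{1}$$
where $g_k\in\mathbb R^{k+m}$ is standard Gaussian and $\chi_{k+1}$ is a chi variable with $k+1$ degrees of freedom.

*Block form* ($n=\nu m$). Block row $k=0,\dots,\nu-1$ of $S/s$ is
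$$(G_{k0},\dots,G_{kk},\ H_{k+1},\ 0,\dots,0),\tag{2}$$
where the $G_{kj}$ are standard Gaussian $m\times m$ matrices, $H_k\succ0$, and $H_k^2$ is Wishart with $mk$ degrees of freedom. We have $\mathbb EH_k^2=mkI$. By the inverse Wishart moments [12], there is a fixed $k_0\ge2$ such that
$$\mathbb EH_{k+1}^{-2}=\frac{I}{mk-1},\qquad \mathbb E\|H_{k+1}^{-1}\|^4\le \frac C{k^2}\qquad(k\ge k_0).\tag{3}$$

## III. Basic Results

Let $\|v\|_K^2=v^{\mathsf H}\Theta^K_{uu}v$. Completing the square gives
$$\|z\|^2+V^K(x^+)-V^K(x)=\|u+K^+x\|_K^2-\|(K^+-K)x\|_K^2,\tag{4}$$
which extends to complex vectors. Summing (4) for $K^*$ along a trajectory of $A_K$ yields
$$V^K(x)-V^*(x)=\sum_{t\ge0}\|(K^*-K)A_K^tx\|_{K^*}^2.\tag{5}$$
Define
$$\varphi_K(w)=\det(I-wA_K),\qquad D(\lambda)=\det\big((\lambda E-S)(\lambda E-S)^{\mathsf H}\big).$$

**Lemma 1.** *Let $K$ be stabilizing.*

*(a) $|\varphi_{K^+}(w)|\ge2^{-m}|\varphi_K(w)|$ for $|w|\le1$.*

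*(b) If $\rho(K)\le1+\varepsilon$ and $0<r<1$, then*
$$\left|\log\frac{|\varphi_{K^*}(r)|}{|\varphi_K(r)|}\right|\le\frac{m\sqrt\varepsilon}{2}\log\frac{1+r}{1-r}.$$

*(c) $D(w)=|\varphi_{K^*}(w)|^2\det\Theta^{K^*}_{uu}$ for $|w|=1$.*

*Proof.* For a stabilizing $K'$, put $F(w)=I+w(K'-K)(I-wA_K)^{-1}B$. Then $\det F=\varphi_{K'}/\varphi_K$ has no zeros in the closed unit disc. Given $\alpha\in\mathbb C^m$, take
$$x=w(I-wA_K)^{-1}B\alpha,\qquad u=\alpha-Kx.$$
This gives $x^+=x/w$ and $u+K'x=F(w)\alpha$.

For (a), let $K'=K^+$ and $|w|=1$. By (4), $\|F\alpha\|_K\ge\|F\alpha-\alpha\|_K$. Every eigenvalue of $F(w)$ therefore has real part at least $1/2$. The minimum modulus principle extends $|\det F|\ge2^{-m}$ to the disc.

For (b), let $K'=K^*$ and $w=r$. Identity (4) for $K^*$ gives $(r^{-2}-1)V^*(x)\le\|F(r)\alpha\|_{K^*}^2$. Moreover, $rF'(r)\alpha=\sum_tr^t(K^*-K)A_K^tx$. By Cauchy–Schwarz and (5),
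$$\|F'(r)\alpha\|_{K^*}\le\frac{\sqrt\varepsilon}{1-r^2}\|F(r)\alpha\|_{K^*}.$$
Hence $|\operatorname{tr}(F'F^{-1})|\le m\sqrt\varepsilon/(1-r^2)$. Integrate from $F(0)=I$.

For (c), insert $x=(wI-A)^{-1}Bu$ in (4) for $K^*$, and take determinants of the resulting Hermitian forms in $u$. Use that the data are real, and extend by continuity to eigenvalues of $A$. ∎

**Lemma 2.** *Let $J\ge0$ be a polynomial of degree at most two in Gaussian variables, with mean $1$ and variance $v$. Then $\mathbb E\log^2J\le Cv$ and $|\mathbb E\log J+v/2|\le Cv^{3/2}$.*

*Proof.* Such polynomials satisfy $\|J-1\|_{L^p}\le C_p\sqrt v$ and $\mathbb P(J\le a)\le C\sqrt a$, with constants independent of the number of variables [13]. Thus each moment of $\log J$ is bounded. Now apply Cauchy–Schwarz to
$$|\log J|\le C|J-1|(1+|\log J|),$$
$$\big|\log J-(J-1)+\tfrac12(J-1)^2\big|\le C|J-1|^3(1+|\log J|).\qquad∎$$

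## IV. A Lower Bound on the Number of Iterations

Every deadbeat gain has $\varphi_K\equiv1$. By Lemma 1, it suffices to show that $\varphi_{K^*}$ is small near $1$, and this can be read from $D$. Until Theorem 1, assume $\max(400,m^2)\le\tau\le n$ and set
$$t_k=\tau-k,\qquad k_*=\lfloor\tau-10\sqrt\tau\rfloor,\qquad q=k_*/\tau.$$

### A. A recursion for the determinant

Fix $\theta$, let $\lambda=\sqrt\tau e^{\mathrm i\theta}$, and use form (1). All constants below are uniform in $\theta$ and $\tau$. Write $\mathbb E_k$ for expectation given rows $0,\dots,k-1$. Let $\Pi_k$ be the orthogonal projector onto the kernel, in $\mathbb C^{k+m}$, of those rows of $\lambda E-S/s$. It has rank $m$. With $e_k$ the unit vector of index $k$, define
$$a_k=\bar\lambda\Pi_ke_k,\quad b_k=a_k-\Pi_kg_k,\quad\omega_k=\|b_k\|^2,\quad d_k=\omega_k+\chi_{k+1}^2.$$
Then $d_k$ is the squared distance of row $k$ from the span of the earlier rows, so
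$$D(e^{\mathrm i\theta})=s^{2n}\prod_{k<n}d_k.$$

The projector $\Pi_{k+1}$ is obtained from $\operatorname{diag}(\Pi_k,1)$ by removing the direction $(b_k,-\chi_{k+1})$. Therefore $a_{k+1}=\bar\lambda(\chi_{k+1}b_k,\omega_k)/d_k$. Put $\psi(a)=a^\top a/\|a\|^2$, $y_k=\|a_k\|^2$ and $o_k=\psi(a_k)$. Then $y_0=\tau$, $o_0=e^{-2\mathrm i\theta}$, and
$$y_{k+1}=\frac{\tau\omega_k}{d_k},\qquad o_{k+1}=e^{-2\mathrm i\theta}\Big[\Big(1-\frac{y_{k+1}}\tau\Big)\psi(b_k)+\frac{y_{k+1}}\tau\Big].\tag{6}$$
Since $\omega_k=y_k-2(\operatorname{Re}a_k)^\top g_k+g_k^\top\Pi_kg_k$,
$$\mathbb E_k\omega_k=y_k+m,\qquad0\le\operatorname{Var}_k\omega_k-2y_k(1+\operatorname{Re}o_k)\le2m.\tag{7}$$

The next lemma shows that (6) follows its moving equilibrium. Define
$$\delta_k=y_k-t_k,\qquad\Delta_k=o_k-\frac{t_k}{\tau e^{2\mathrm i\theta}-k},$$
and let $\mathcal G_k$ be the event that $|\delta_j|\le t_j/2$ for all $j\le k$.

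**Lemma 3.** *For $k\le k_*$,*
$$\mathbb P(\mathcal G_k^c)\le\frac{C\tau^2}{t_k^4},\qquad\mathbb E[\delta_k^6;\mathcal G_k]\le C\tau^3,\qquad\mathbb E[|\Delta_k|^2;\mathcal G_k]\le\frac{C\tau}{t_k^2}.$$
*For $k\ge\tau$, we have $\mathbb Ey_k\le C\sqrt\tau$.*

*Proof.* Let $k<k_*$, abbreviate $t=t_k$, $y=y_k$, $\kappa=k+1$, and work on $\mathcal G_k$. Then $\tau/2\le y+\kappa\le2\tau$. From (6),
$$\delta_{k+1}=\frac{\kappa(\delta_k+1)}{y+\kappa}+\zeta,\qquad\zeta=\frac{\tau W}{(y+\kappa)d_k},\qquad W=\kappa\omega_k-y\chi_\kappa^2.$$
We have $\mathbb E_kW=\kappa m$. The conditional $L^p$ norms of $W$ and $d_k-y-\kappa$ are at most $C_p\tau\sqrt t$ and $C_p\sqrt\tau$, respectively. In particular, $d_k<\tau/4$ has conditional probability $O(\tau^{-p})$ for every $p$, while $|\zeta|\le\tau$ always. Replacing $d_k$ by $y+\kappa$ thus changes $\zeta$ by $O(1)$ in $L^6$. Consequently, $|\mathbb E_k\zeta|\le C$ and $\mathbb E_k\zeta^6\le Ct^3$.

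Since $\kappa/(y+\kappa)\le1-t/(4\tau)$, expanding the sixth power gives
$$\begin{aligned}\mathbb E_k\delta_{k+1}^6&\le\Big(1-\frac t{4\tau}\Big)\delta_k^6+C(|\delta_k|^5+t\delta_k^4+t^3)\\&\le\Big(1-\frac t{8\tau}\Big)\delta_k^6+Ct\tau^2.\end{aligned}\tag{8}$$
The second step uses Young's inequality and $\sqrt\tau\le t\le\tau$. As $\delta_0=0$, induction yields
$$\mathbb E[\delta_{k+1}^6;\mathcal G_k]\le C\tau^3.\tag{9}$$
Next, $t^2\ge100\tau$ implies $(1-t/(8\tau))(t/(t-1))^6\le1$. Stop the process $(\delta_j/t_j)^6$ when $\mathcal G_j$ first fails. By (8), its mean at time $k$ is at most $C\sum_{j<k}\tau^2/t_j^5$. Markov's inequality gives the bound on $\mathbb P(\mathcal G_k^c)$.

The function $\psi$ is bounded, smooth away from zero and homogeneous of degree zero. Hence $\psi(b_k)-o_k$ is a linear function of $g_k$, of conditional variance at most $C/t$, plus a remainder bounded by $C\|\Pi_kg_k\|^2/t$. The number $t_k/(\tau e^{2\mathrm i\theta}-k)$ is the fixed point of $o\mapsto e^{-2\mathrm i\theta}[(1-t/\tau)o+t/\tau]$, and it changes by $O(1/t)$ in one step. Using (9) to replace $y_{k+1}$ by $t$ in (6), we obtain
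$$\Delta_{k+1}=e^{-2\mathrm i\theta}(1-t/\tau)(\Delta_k+\eta)+\eta',$$
where $\mathbb E_k\eta=0$, $\mathbb E_k|\eta|^2\le C/t$ and $\mathbb E[|\eta'|^2;\mathcal G_k]\le C/\tau$. By convexity,
$$\mathbb E[|\Delta_{k+1}|^2;\mathcal G_k]\le(1-t/\tau)\,\mathbb E[|\Delta_k|^2;\mathcal G_k]+C/t.$$
The third bound follows by induction from $\Delta_0=0$.

Finally, for any $k\ge2$, apply Jensen's inequality to (6), first in $\chi_{k+1}^{-2}$ and then in $\omega_k$:
$$\mathbb Ey_{k+1}\le\frac{\tau(\mathbb Ey_k+m)}{\mathbb Ey_k+m+k-1}.$$
The number $a=(m+2)\sqrt\tau$ satisfies $a^2/(\tau+a)\ge m+1$. Hence $\mathbb Ey_k\le\max(t_k,0)+a$ implies $\mathbb Ey_{k+1}\le\max(t_k,0)+a-1$. Induction from $y_2\le\tau$ completes the proof. ∎

### B. The profile of the determinant

**Lemma 4.** *There is a deterministic number $\ell$, independent of $\theta$, such that*
$$\mathbb E\Big|\log D(e^{\mathrm i\theta})-\ell-\log|1-qe^{2\mathrm i\theta}|\Big|\le C\sqrt{\log n}.$$

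*Proof.* Define
$$h_n=1,\qquad h_k=1+\frac{\tau h_{k+1}}{mh_{k+1}+k+1}.$$
At step $k$, write $h=h_{k+1}$ and $\kappa=k+1$. The variables $X_k=(1+(h_k-1)y_k/\tau)\prod_{j<k}d_j$ satisfy
$$X_{k+1}=(mh+\kappa)J_kX_k,\qquad J_k=\frac{\chi_\kappa^2+h\omega_k}{\kappa+h(y_k+m)}.$$
Thus $\log D(e^{\mathrm i\theta})$ is a constant plus $\sum_k\log J_k$. Here $\mathbb E_kJ_k=1$ and
$$v_k:=\operatorname{Var}_kJ_k=\frac{2\kappa+h^2\operatorname{Var}_k\omega_k}{(\kappa+h(y_k+m))^2}.\tag{10}$$

The map defining $h_k$ increases with $h_{k+1}$ and decreases with $k$. Backward induction shows that $h_k\ge\max(1,t_k/m)$, and that $h$ is at most the positive fixed point of this map. That fixed point solves $mH^2+(\kappa-m-\tau)H=\kappa$. Therefore
$$h\le\begin{cases}C(\max(t_k,0)+\sqrt\tau),&k\le\tau+10\sqrt\tau,\\2\kappa/(k-\tau),&k>\tau+10\sqrt\tau.\end{cases}$$
Also, (7), (10) and $\kappa+mh\ge\tau$ give
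$$v_k\le\frac{4h}{\kappa+mh}\le\min(4,4h/\tau).\tag{11}$$
We approximate $v_k$ by deterministic numbers $\bar v_k\ge0$ in three ranges.

*Range $k<k_*$.* Put $\bar v_k=2/t_k+2\operatorname{Re}\big[(\tau e^{2\mathrm i\theta}-k)^{-1}\big]$. On $\mathcal G_k$, (7) and (10) give
$$v_k=\frac{2(1+\operatorname{Re}o_k)}{y_k}+O\Big(\frac\tau{t_k^3}\Big)=\bar v_k+O\Big(\frac{|\Delta_k|}{t_k}+\frac{|\delta_k|}{t_k^2}+\frac\tau{t_k^3}\Big).$$
Outside $\mathcal G_k$, both $v_k$ and $\bar v_k$ are at most $Ct_k/\tau$. By Lemma 3, $\mathbb E|v_k-\bar v_k|\le C\sqrt\tau/t_k^2$.

*Range $k_*\le k\le\tau+10\sqrt\tau$.* Put $\bar v_k=0$. By (11), $v_k\le C/\sqrt\tau$.

*Range $k>\tau+10\sqrt\tau$.* Put $\bar v_k=2/\kappa$. By (10), $|v_k-\bar v_k|\le C(y_k+1)/(k-\tau)^2$. By Lemma 3, the mean of this bound is at most $C\sqrt\tau/(k-\tau)^2$.

Summing gives $\sum_k\mathbb E|v_k-\bar v_k|\le C$. Moreover, $\sum_k\bar v_k\le C\log n$ and $\sum_k\bar v_k^{3/2}\le C$. Since $v_k\le4$, also $\sum_k\mathbb Ev_k^{3/2}\le C$.

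Apply Lemma 2 conditionally. The martingale $\sum_k(\log J_k-\mathbb E_k\log J_k)$ has variance at most $C\log n$, and $\sum_k\mathbb E_k\log J_k$ differs from $-\frac12\sum_k\bar v_k$ by $O(1)$ in $L^1$. The only part of the last sum that depends on $\theta$ is
$$-\operatorname{Re}\sum_{k<k_*}\frac1{\tau e^{2\mathrm i\theta}-k}=\log|1-qe^{2\mathrm i\theta}|+O(1),$$
by comparison with the integral. ∎

We can now prove the main result.

**Theorem 1.** *Let $1\le\tau\le n$ and $0<p<1$. With probability at least $1-p$, every deadbeat gain $K^0$ and every $0<\varepsilon<m^{-2}$ satisfy*
$$I_\varepsilon(K^0)\ge\frac{1-m\sqrt\varepsilon}{4m}\log_2\tau-\frac{C\sqrt{\log n}}p,$$
*where $C$ depends only on $m$. In particular, if $s^2=\sigma^2/n$ with $\sigma\ge1$ and $\varepsilon$ fixed, then all deadbeat starts need $\Omega(\log n)$ iterations with probability tending to one.*

*Proof.* For bounded $\tau$ the claim is trivial, so assume that Lemma 4 applies. The function $\log|\varphi_{K^*}|$ is harmonic on the closed unit disc and vanishes at zero. Let $\mathcal P_q$ be the Poisson kernel at $q$. Lemma 1(c) gives
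$$2\log|\varphi_{K^*}(q)|=\int_0^{2\pi}(\mathcal P_q(\theta)-1)\log D(e^{\mathrm i\theta})\frac{d\theta}{2\pi}.$$
By Lemma 4 and Fubini's theorem, this differs from $\log(1-q^3)=-\frac12\log\tau+O(1)$ by at most $C\sqrt{\log n}$ in $L^1$. With probability at least $1-p$, therefore,
$$\log|\varphi_{K^*}(q)|\le-\tfrac14\log\tau+C\sqrt{\log n}/p.$$
If $K^0$ is deadbeat and $\rho(K^i)\le1+\varepsilon$, Lemma 1(a),(b) gives
$$\log|\varphi_{K^*}(q)|\ge-mi\log2-\tfrac14m\sqrt\varepsilon\log\tau.$$
Comparing the two bounds proves the theorem. ∎

## V. The Minimum-Time Deadbeat Controller

From now on, $n=\nu m$. The following construction is a probabilistic version of the orthogonal staircase used for deadbeat design in [14].

**Theorem 2.** *For every $s>0$, the gain $K_{db}$ has the law of $\Gamma_u^{-1}\Gamma_x$, where $\Gamma_x\in\mathbb R^{m\times n}$ and $\Gamma_u\in\mathbb R^{m\times m}$ are independent standard Gaussian matrices. Equivalently, its graph is a uniformly distributed $n$-dimensional subspace of $\mathbb R^{n+m}$.*

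*Proof.* Let $G$ be a standard Gaussian $n\times(n+m)$ matrix. Orthonormalize its rows from last to first, with independent random signs, and complete with a uniformly random orthonormal basis of $\ker G$. Bartlett's decomposition [12] gives
$$G=[0\ \ T]U^\top.$$
Here $U=[u_1\ \cdots\ u_{n+m}]$ is Haar orthogonal, and $T$ is upper triangular and independent of $U$. The entries of $T$ are independent and symmetric, with $T_{aa}^2\sim\chi_{m+a}^2$ and $T_{ab}\sim\mathcal N(0,1)$ for $a<b$.

Let $\tilde U=[u_1\ \cdots\ u_n]$, and let $E\tilde U=OR$ be its QR factorization with positive diagonal. We claim that $OG$ is standard Gaussian. Column $a$ of $O$ depends only on $u_1,\dots,u_a$. We can thus write $O=O_1\cdots O_n$, where the orthogonal matrix $O_a$ acts only on coordinates $a,\dots,n$ and depends only on $u_1,\dots,u_a$.

With the auxiliary randomness fixed, an orthogonal transformation of rows $a,\dots,n$ of $G$ leaves $u_1,\dots,u_a$ unchanged. The conditional law of $G$ given these vectors is therefore invariant under such transformations. Hence $G\mapsto O_aG$ preserves the Gaussian law, and it does not change $O_1,\dots,O_a$. Applying these maps for $a=n,\dots,1$ proves the claim.

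We may therefore take $S=sOG$. The range of $\tilde U$ is the graph of a feedback $u=-Kx$. On it, with $z=\tilde U\zeta$, we have
$$x=OR\zeta,\qquad\zeta^+=sR^{-1}T_0\zeta,\tag{12}$$
where $T_0$ consists of the first $n$ columns of $[0\ \ T]$. Since $(T_0)_{ab}=0$ for $b<a+m$, we get $(R^{-1}T_0)^\nu=0$, so $K=K_{db}$. Finally, the range of $\tilde U$ is the kernel of the last $m$ rows $[\Gamma_x\ \ \Gamma_u]$ of $G$. ∎

In particular, $\|K_{db}\|$ has order $\sqrt n$ in probability. For stable systems this determines the cost ratio.

**Theorem 3.** *Let $s^2=\sigma^2/n$ with $0<\sigma<1$ fixed. Then $\rho(K_{db})=O_P(n)$ and $1/\rho(K_{db})=O_P(1/n)$.*

*Proof.* For each fixed $k$, $\|A^k\|\le(k+1)\sigma^k+o(1)$ in probability [15]. Choosing $k$ with $(k+1)\sigma^k<1/2$ gives, with probability tending to one, $\|P^{K^*}\|\le\sum_t\|A^t\|^2\le C$. Since $P^K\succeq K^\top K$, Theorem 2 proves the lower bound.

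For the upper bound, $P^{K^*}\succeq I$ and (12) give
$$\rho(K_{db})\le\operatorname{tr}P^{K_{db}}=\sum_{l\ge0}\|(sR^{-1}T_0)^lR^{-1}\|_F^2.\tag{13}$$
Let $w_a$ contain the last $m$ entries of $u_a$, and put $\Omega_b=\sum_{a=b}^{n+m}w_aw_a^\top$. Then $R^\top R=I-[w_a^\top w_b]_{a,b\le n}$ and $\Omega_1=I$. Solving for column $b$ of $R^{-1}$ gives
$$(R^{-1})_{bb}^2=1+w_b^\top\Omega_{b+1}^{-1}w_b,\qquad(R^{-1})_{ab}=w_a^\top\Omega_b^{-1}w_b\,(R^{-1})_{bb}\quad(a<b).$$
These expressions are invariant under a common invertible transformation of the $w_a$. We may thus replace $w_{n+1-j}$ by $\gamma_j$, where $(\gamma_j)_{j\ge1-m}$ is an infinite sequence of independent standard Gaussian vectors.

Use the reversed index $j=n+1-b$ from here on. Almost surely there is a finite $\Lambda$, not depending on $n$, such that for all $j\ge1$,
$$\|\gamma_j\|^2\le\Lambda j^{1/8},\qquad\sum_{i=1}^j\|\gamma_i\|^2\le\Lambda j,\qquad\sum_{i<j}\gamma_i\gamma_i^\top\succeq\frac j\Lambda I.$$
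Condition on the $\gamma_j$, and let constants depend on $\Lambda$.

Expand each matrix entry in (13) over paths. A path uses each entry of $T_0$ at most once, and it is determined by those entries and its endpoints. Distinct paths are therefore orthogonal. The conditional mean of (13) is a sum over paths of products of the following squared weights:

- An $R^{-1}$ step from $j$ has weight at most $1+Cj^{-7/8}$ for staying, and at most $C\|\gamma_i\|^2j^{-15/8}$ for moving to $i>j$.
- An $sT_0$ step has weight at most $\sigma^2$ for moving to $j+m$, and weight $\sigma^2/n$ for moving to each $i>j+m$.

Choose $a>0$ with $\vartheta=\sigma^2(1+1/a)<1$, and set $f(j)=e^{-aj/n}+nj^{-3/2}$. Then
$$\sum_{i=1}^n(1+\|\gamma_i\|^2)f(i)\le Cn,\qquad\frac1n\sum_{i>j}f(i)\le\frac{f(j)}a+\frac2{\sqrt j}.$$
Also $f\ge e^{-a}$. Hence the weighted sum of $f$ after one step from $j$ is at most $(1+Cj^{-3/8})f(j)$ for an $R^{-1}$ step, and at most $\vartheta(1+Cj^{-3/8})f(j)$ for an $sT_0$ step. After $l$ steps of the second kind the index exceeds $l$. The conditional mean of (13) is thus at most
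$$Cn\sum_{l\ge0}\vartheta^l\prod_{j=1}^{l+1}(1+Cj^{-3/8})^2\le C'n.$$
Markov's inequality finishes the proof. ∎

For $m=1$ the deadbeat gain is unique, so no deadbeat design avoids this factor $n$.

## VI. Upper Bounds for Other Variances

### A. A polynomial bound

Use form (2), and define matrix polynomials by $p_0=I$ and
$$H_{k+1}p_{k+1}(\lambda)=\frac\lambda sp_k(\lambda)-\sum_{j\le k}G_{kj}p_j(\lambda).\tag{14}$$
Stack $p_0,\dots,p_\nu$ into $N(\lambda)=\sum_{i=0}^\nu N_i\lambda^i$. Then $(\lambda E-S)N(\lambda)=0$, that is, $SN_0=0$, $SN_{i+1}=EN_i$ and $EN_\nu=0$. The matrix $[N_0\ \cdots\ N_\nu]$ is block lower triangular and invertible. Trajectories therefore correspond bijectively to sequences $(\xi_j)_{j\ge0}$ in $\mathbb R^m$ through
$$z_t=\sum_{i=0}^\nu N_i\xi_{t+i}.\tag{15}$$
The initial state corresponds to $(\xi_0,\dots,\xi_{\nu-1})$, and $K_{db}$ sets all later terms to zero.

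**Theorem 4.** *Uniformly in $s>0$, $\rho(K_{db})=O_P(n^6)$.*

*Proof.* Let $M_j$ be block row $j$ of $[N_0\ \cdots\ N_\nu]^{-1}$, so that $\xi_{t+j}=M_jz_t$. Any trajectory differs at time $t$ from the deadbeat trajectory with the same initial state by $\sum_{i:\,t+i\ge\nu}N_iM_jz_{t+i-j}$. Applying this to optimal trajectories gives
$$\sqrt{\rho(K_{db})}\le1+\|M_j\|\sum_i\|N_i\|.\tag{16}$$
Put $\mu_i=(\tau/m)^i/i!$, and choose $j\le\nu$ to maximize $\mu_j$.

Condition on the first $k_0$ steps of (14), or on all of them if $\nu<k_0$. Let $a_{k,i}$ be the mean squared Frobenius norm of the coefficient of $\lambda^i$ in $p_k$. For $k\le k_0$ we have $a_{k,i}\le\Lambda\mu_i$, where $\Lambda$ is finite and its law does not depend on $s$ or $n$. For $k\ge k_0$, (3) gives
$$a_{k+1,i}=\frac{\tau a_{k,i-1}+m\sum_{l=i}^ka_{l,i}}{mk-1}.$$
Since $\tau\mu_{i-1}=mi\mu_i$, the running maximum of $a_{k,i}/\mu_i$ grows by a factor of at most $(k+1)/(k-1)$. Thus $a_{k,i}\le\Lambda\nu^2\mu_i$, and $\sum_i\|N_i\|=O_P(\nu^{5/2}\mu_j^{1/2})$.

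The first $j$ block rows of (2) are the block form of a Gaussian system with $jm$ states. If $K^{(j)}$ is its minimum-time deadbeat gain, then
$$M_j=s^jH_1\cdots H_j\,[K^{(j)}\ \ I\ \ 0].$$
We have $\mathbb E\|s^jH_1\cdots H_j\|_F^2=m/\mu_j$. Theorem 2 then gives $\|M_j\|=O_P(\nu^{1/2}\mu_j^{-1/2})$, which is also true for $j=0$. Substitute in (16). ∎

### B. Fixed variance

For fixed $s$, the dependence on $n$ disappears. We first give a deterministic criterion.

**Lemma 5.** *Suppose that, after multiplication of $N$ by a scalar, $\|N(\lambda)\|\le b$ for $|\lambda|\le2$, and the smallest singular value of $N(\lambda)$ is at least $1/b$ for $|\lambda|\le1$. Then there is a $C=C(b,m)$ such that*
$$\rho(K_{db})\le C,\qquad I_\varepsilon(K_{db})\le C+\log_2\log(1/\varepsilon)\quad(0<\varepsilon\le1/e).$$

*Proof.* We use the Fuhrmann–Vasyunin corona theorem [16, Appendix 3]. It states that an analytic matrix function with $m$ columns and singular values in $[1/b,b]$ on the unit disc has an analytic left inverse bounded in terms of $b$ and $m$ only. Applying this inverse to (15) gives $\|\xi\|_{\ell^2}\le C\|z\|_{\ell^2}$. Hence
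$$c\sum_{j<\nu}\|\xi_j\|^2\le V^*(x)\le V^{K_{db}}(x)\le b^2\sum_{j<\nu}\|\xi_j\|^2,\tag{17}$$
which proves the first claim.

For the second, we pass to an equivalent well-conditioned problem. Suppose that two quadratic stage costs in $(\xi_0,\dots,\xi_\nu)$ agree whenever $\xi_j=\lambda^j\alpha$ with $|\lambda|=1$. Every block diagonal of their difference then sums to zero. By telescoping, the difference is $\pi(x^+)-\pi(x)$ for a quadratic form $\pi$. As in reward shaping [17], this changes the value and Q-functions of every stabilizing gain by $-\pi(x)$. The iterates and the differences $V^{K^i}-V^*$ are unchanged.

Set $\beta=3/4$, $c_0=1/(5b^2)$ and
$$\Psi(\lambda)=N(1/\lambda)^\top N(\lambda)-c_0\sum_{i=0}^\nu\beta^{2i}I.$$
On the unit circle, $\Psi\succeq I/(2b^2)$. The matrix Fejér–Riesz theorem gives $\Psi(\lambda)=F(\lambda)^\top F(1/\lambda)$, where $F(\lambda)=\sum_{i=0}^\nu F_i\lambda^i$ is real and invertible on the closed unit disc. There $\|F^{-1}\|\le\sqrt2\,b$, by the maximum principle. Evaluating the factorization on $|\lambda|=1/2$ bounds $F$ on the circle of radius two, so $\|F_i\|\le C2^{-i}$.

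We may therefore use the stage cost
$$c_0\sum_{i=0}^\nu\beta^{2i}\|\xi_{\nu-i}\|^2+\Big\|\sum_{i=0}^\nu F_i\xi_{\nu-i}\Big\|^2.$$
Policy iteration commutes with state, input and feedback transformations. In the variables $\eta_i=\beta^i\xi_{\nu-i}$, the input is $\eta_0$, the dynamics are $\eta_{i+1}^+=\beta\eta_i$, and the initial gain is zero. The stage cost lies between $c_0\|\eta\|^2$ and $C\|\eta\|^2$. By monotonicity, the value and Q-function matrices of all iterates and of the optimum lie between $c_0I$ and $CI$. Their closed loops consequently satisfy $\|A_K^t\|\le C\gamma^t$, with $\gamma=\gamma(b)<1$.

Let $Z_i=P^{K^i}-P^{K^*}\succeq0$ in these coordinates. Monotonicity and the minimizing property of $K^{i+1}$ give $Z_{i+1}\preceq A_{K^*}^\top Z_iA_{K^*}$, so $\|Z_i\|\le C\gamma^{2i}$. The update formula gives $\|K^{i+1}-K^*\|\le C\|Z_i\|$, and (5) then gives $\|Z_{i+1}\|\le C\|Z_i\|^2$. Thus $\|Z_{i_0+j}\|\le e^{-2^j}$ for some $i_0=i_0(b)$ and all $j\ge0$. Finally, (17) implies $\rho(K^i)\le1+C\|Z_i\|$ for the original cost. ∎

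**Theorem 5.** *Fix $s>0$ and $0<p<1$. There is a $C=C(s,m,p)$ such that, for every multiple $n$ of $m$, with probability at least $1-p$,*
$$\rho(K_{db})\le C,\qquad I_\varepsilon(K_{db})\le C+\log_2\log(1/\varepsilon)\quad\text{for all }0<\varepsilon\le1/e.$$

*Proof.* We verify the hypotheses of Lemma 5 for $N/\sqrt\nu$ with $b=O_P(1)$.

For the upper bound, condition on the first $k_0$ steps of (14), and let $|\lambda|=3$. Put $a_k=\mathbb E\|p_k(\lambda)\|_F^2$ and $\Sigma_k=\sum_{j\le k}a_j$. By (3),
$$a_{k+1}=\frac{9\tau a_k+m\Sigma_k}{mk-1}.$$
This first gives $a_k\le C\Sigma_k/k$, and then $\Sigma_{k+1}\le(1+1/k+C/k^2)\Sigma_k$. Hence $\Sigma_\nu\le C\nu\Sigma_{k_0}$. Integrating over $|\lambda|=3$ and using Cauchy's formula shows that $N/\sqrt\nu$ and its derivative are $O_P(1)$, uniformly on $|\lambda|\le2$.

For the lower bound, fix $\lambda$ and a unit vector $\alpha\in\mathbb C^m$. Let $Y_k=\sum_{j\le k}\|p_j(\lambda)\alpha\|^2\ge1$. Given the past, $g=\sum_{j\le k}G_{kj}p_j(\lambda)\alpha$ is centered Gaussian, with independent coordinates of second moment $Y_k$. Anderson's inequality [18] says that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Thus $Y_{k+1}/Y_k$ conditionally dominates $1+X$ in distribution, where $X=\|H_{k+1}^{-1}g\|^2/Y_k$.

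For $k\ge k_0$, (3) gives $\mathbb E_kX\ge1/k$ and $\mathbb E_kX^2\le C/k^2$. It follows that
$$\mathbb E_k(Y_{k+1}/Y_k)^{-m-1}\le1-\frac{m+1}k+\frac C{k^2}.$$
Therefore $f(\lambda,\alpha)=\|N(\lambda)\alpha\|/\sqrt\nu$ satisfies $\mathbb Ef^{-2m-2}\le C$.

Integrate over $|\lambda|\le1$ and $\|\alpha\|=1$, a compact set of real dimension $2m+1$. Let $\Lambda=O_P(1)$ bound both $f$ and its Lipschitz constant, and let $\mu=\min f$. Then $f\le2\mu$ on a set of measure at least $c(\mu/\Lambda)^{2m+1}$. Hence
$$\mu^{-1}\le C\Lambda^{2m+1}\int f^{-2m-2}=O_P(1).\qquad∎$$

**Remark 1.** The problems in Theorem 5 are themselves badly conditioned. By Cauchy–Binet, $\log D$ is subharmonic, so Lemma 1(c) gives $\det\Theta_{uu}^{K^*}\ge\det(SS^\top)$. For fixed $s$, Bartlett's decomposition then yields, in probability,
$$\|\Theta^{K^*}\|\ge\exp\big((1-o(1))\,n\log n/m\big).$$
The deadbeat controller matches this optimal cost within a bounded factor, from every initial state.

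## VII. Conclusion

On Gaussian systems with identity weights, the cost of a deadbeat start depends on the variance of the entries. With fixed variance and $m$ dividing $n$, the minimum-time gain is optimal up to a factor bounded in probability, and the constant iteration count assumed in [1] is justified. With variance $\sigma^2/n$ and $\sigma\ge1$, that count is unattainable from any deadbeat gain once the relative tolerance is below $m^{-2}$.

The lower bound is asymptotic and has a small constant, so it is compatible with fast convergence in moderate dimensions. We have not proved a matching upper bound on the iteration count for $\sigma\ge1$, and we do not claim that the exponent in Theorem 4 is sharp. The proofs use Gaussian invariance and do not cover the bounded entries used in the simulations of [1].
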